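\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Normal}{\mathcal N}
\newcommand{\En}{\mathcal E}
\newcommand{\Hex}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}

\title{\bf Is Zador's formula an upper bound for the normal distribution?\\ Yes on the line, no in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates for block quantizers of Gaussian processes involve the supremum $C(l)$ of the normalized quantization errors $k^{2/l}e_k(\Normal(0,I_l))^2$, $k\ge1$. We ask whether this supremum equals the limit $Q(l)$ given by Zador's formula. We prove that $C(1)=Q(1)$, as conjectured by Luschgy and Pag\`es, but that $C(2)>Q(2)$. More precisely, for every nondegenerate normal distribution in the plane, $k e_k^2$ exceeds its limit for all large $k$, by an amount of exact order $k^{-1/2}$. The reason is that a hexagonal pattern cannot follow a Gaussian point density without defects. The first result extends to all log-concave densities on the line. The second extends to positive planar densities which decay at least stretched exponentially and whose logarithm is $C^2$ with polynomially bounded Hessian. The case $l\ge3$ remains open.
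\end{abstract}

\bigskip
\noindent{\em MSC: 60E99, 60G15, 94A29, 52C20.}

\section{Introduction}

To quantize a random vector is to replace it by the nearest point of a finite set. For a probability density $f$ on $\R^l$ and $k\geq 1$, the least mean square error that can be reached with $k$ points is
\[
e_k(f)^2:=\inf\Big\{\int \dist(x,\alpha)^2f(x)\,dx:\ \alpha\subset\R^l,\ 1\le\card\alpha\le k\Big\}.
\]
If $f$ has a finite second moment, the infimum is attained by a set of exactly $k$ points, called an optimal $k$-quantizer (see \cite{GL}). The Voronoi cell of $a\in\alpha$ is the closed convex set
\[
V_a:=\{x\in\R^l:\ |x-a|=\dist(x,\alpha)\}.
\]
The first order behaviour of $e_k$ is described by Zador's formula.

\begin{Thm}\label{thm:zador}
{\rm(see \cite{GL})} Assume that $f$ has a finite moment of some order greater than $2$. Then
\[
\lim_{k\to\infty}k^{2/l}e_k(f)^2=Q(f):=q(l)^2\Big(\int f^{l/(l+2)}\Big)^{(l+2)/l},
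\]
where $q(l)$ depends only on $l$. One has $q(1)^2=1/12$ and $q(2)^2=5/(18\sqrt3)$.
\end{Thm}

Luschgy, Pag\`es and Wilbertz \cite{LPW}, continuing \cite{LP}, quantize a Gaussian process by cutting its sequence of Karhunen--Lo\`eve coefficients into blocks of length $l$ and quantizing each block. Some blocks receive many points and others very few, so the analysis requires an estimate that holds for every $k$. This leads to the first of the two constants
\[
C(l):=\sup_{k\ge1}k^{2/l}e_k(\Normal(0,I_l))^2,\qquad
Q(l):=\lim_{k\to\infty}k^{2/l}e_k(\Normal(0,I_l))^2 .
\]
It is shown in \cite{LPW} that $C(l)/l$ and $Q(l)/l$ both tend to $1$. The equality $C(1)=Q(1)$ is suggested on numerical grounds in \cite[Remark 2.2]{LP}, and the explicit bounds of \cite{LPW} for scalar product quantizers are conditional on it. For $l\ge2$, the proof of \cite[Proposition 4.4]{LP} allows for both $C(l)=Q(l)$ and $C(l)>Q(l)$. We have not seen the alternative investigated.

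We therefore ask from which side the normalized error of the normal distribution approaches its limit. The answer depends on the dimension. On the line,
\[
k^2e_k(\Normal(0,1))^2<Q(1)=\frac{\pi\sqrt3}{2}\qquad\text{for every }k\ge1
\]
(Theorem \ref{thm:line}). In the plane, where $Q(2)=20\pi/(9\sqrt3)$, there are constants $c_1,c_2>0$ with
\[
Q(2)+\frac{c_1}{\sqrt k}\le k\,e_k(\Normal(0,I_2))^2\le Q(2)+\frac{c_2}{\sqrt k}\qquad\text{for all large }k
\]
(Theorem \ref{thm:plane}). Thus $C(1)=Q(1)$ and $C(2)>Q(2)$. As a by-product, all but $O(\sqrt k)$ cells of an optimal $k$-quantizer for $\Normal(0,I_2)$ are hexagons (Theorem \ref{thm:geom}).

The planar result has a geometric explanation. A good quantizer must look locally like a hexagonal lattice, and its point density must be proportional to $\sqrt f$. If the defects of this pattern add up to $o(\sqrt k)$, then the inverse sixth power of the vector joining neighbouring points, suitably scaled, converges along a subsequence to a holomorphic function. The modulus of this function is proportional to $f^{3/2}$, which is impossible unless $\log f$ is harmonic. Conversely, defects of total size $O(\sqrt k)$ suffice if they are arranged hierarchically.

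Let us indicate what is taken from earlier work. The value of $q(2)$ is due to L.~Fejes T\'oth \cite{FTL}; see also Newman \cite{Ne}. Stability versions were given by G.~Fejes T\'oth \cite{FTG} and by Gruber \cite{Gr}, who showed that optimal configurations are asymptotically hexagonal. Cell-by-cell inequalities with a term linear in the number of sides, like our Lemma \ref{lem:cell}, are used by Bourne, Peletier and Theil \cite{BPT} and by Bourne and Cristoferi \cite{BC}. To our knowledge, none of these papers determines the sign or the order of the remainder in Zador's formula for a non-constant density.

In physics it is familiar that a conformal crystal has harmonic log-density \cite{RPRJ}, and that curvature or varying density produces dislocations and grain boundaries \cite{BNT,MM}. Sixth powers of bond directions form the order parameter of \cite{NH}. Our upper bound uses the small-angle grain boundaries of Read and Shockley \cite{RS} (see \cite{LL} for a rigorous treatment in elasticity), in a dyadic arrangement in the spirit of the branching constructions of \cite{KM}.

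Section \ref{sec:line} deals with blocks of length one and Section \ref{sec:plane} with blocks of length two. Section \ref{sec:appl} draws the consequences for product quantizers of Gaussian processes.

\section{Blocks of length one}\label{sec:line}

\begin{Thm}\label{thm:line}
Let $f$ be a probability density which is positive on an open interval $I\subset\R$ and vanishes outside $I$. Assume that $f^{-2/3}$ is convex on $I$ and that $\int f^{1/3}<\infty$. Then
\[
k^2e_k(f)^2\le\frac1{12}\Big(\int f^{1/3}\Big)^3\qquad\text{for every }k\ge1 .
\]
For $\Normal(0,1)$ the inequality is strict for every $k$, and $C(1)=Q(1)=\pi\sqrt3/2$.
\end{Thm}

Every log-concave density satisfies the assumptions. The proof uses the classical partition of Panter and Dite \cite{PD}, and the point is that their approximation of the error of a single cell is an upper bound. For symmetric log-concave densities, inequalities of the following kind between variance and R\'enyi entropy are proved in \cite{MNT}. Here the cells are not symmetric.

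\begin{Lem}\label{lem:interval}
In the situation of Theorem \ref{thm:line}, every nondegenerate interval $J\subset I$ satisfies
\[
\min_{a\in\R}\int_J(x-a)^2f(x)\,dx\le\frac1{12}\Big(\int_Jf^{1/3}\Big)^3 .
\]
The inequality is strict if $J$ is compact and $f^{-2/3}$ is not affine on $J$.
\end{Lem}

\begin{proof}
First let $J=[s,t]$ be compact, so that $f$ is positive and Lipschitz on $J$. Let $a$ be the centroid of $f$ on $J$, and put
\[
V:=\int_J(x-a)^2f(x)\,dx,\qquad \psi(x):=\int_s^x(a-y)f(y)\,dy .
\]
The function $\psi$ vanishes at $s$ and $t$ and is positive in between. Moreover
\[
V=\int_J\psi\,dx\qquad\text{and}\qquad V=\int_J\frac1f\Big(\frac{d\psi}{dx}\Big)^2dx .
\]
We pass to the variable $u=\int_s^xf^{1/3}\in[0,L]$, where $L=\int_Jf^{1/3}$, and write a prime for $d/du$. Set $p:=f^{-1/3}=dx/du$ and $w:=p\psi$. The function $p'=\frac12\frac{d}{dx}f^{-2/3}$ is bounded and nondecreasing. The second formula for $V$ and an integration by parts give
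\[
V=\int_0^L\Big(w'-\frac{wp'}{p}\Big)^2du
=\int_0^L\Big(w'^2-p'\Big(\frac{w^2}{p}\Big)'\Big)du
=\int_0^Lw'^2\,du+\int_0^L\frac{w^2}{p}\,dp'.
\]
Hence $\int w'^2\le V$, with strict inequality if $p'$ is not constant on $(0,L)$. By the first formula for $V$ and the Cauchy--Schwarz inequality,
\[
V^2=\Big(\int_0^Lw\,du\Big)^2=\Big(\int_0^L\Big(\frac L2-u\Big)w'\,du\Big)^2\le\frac{L^3}{12}\int_0^Lw'^2\,du\le\frac{L^3}{12}\,V .
\]
This settles the compact case. A general $J$ is exhausted, up to its endpoints, by increasing compact intervals $J_m$. Their centroids $a_m$ are bounded, because $\int_{J_1}(x-a_m)^2f$ is bounded. Fatou's lemma along a convergent subsequence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Cut $I$ into $k$ intervals on which $f^{1/3}$ has the same integral, and add up the $k$ inequalities of Lemma \ref{lem:interval}. For $\Normal(0,1)$ and $k\ge3$, one of the intervals is bounded, so the resulting inequality is strict. For $k=1$ and $k=2$ the values of $k^2e_k^2$ are $1$ and $4(1-2/\pi)$, both smaller than $\pi\sqrt3/2$. Thus $C(1)\le Q(1)$, and the reverse inequality is trivial.
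\end{proof}

\section{Blocks of length two}\label{sec:plane}

We identify $\R^2$ with $\C$, and write $|A|$ for the area of a set $A$ and $B(x,r)$ for an open disc. Throughout this section, $f$ is a positive probability density of class $C^2$ on $\R^2$ such that, for some $K\ge1$ and all $x$,
\begin{equation}\label{eq:H}
|\nabla^2\log f(x)|\le K(1+|x|)^K,\qquad f(x)\le K\exp(-|x|^{1/K}).
\end{equation}
This covers all nondegenerate normal distributions and their finite mixtures. The letters $c$ and $C$ without argument denote positive constants that may change from line to line. Set
\[
G:=\frac5{18\sqrt3},\qquad \rho:=\frac{\sqrt f}{\int\sqrt f},\qquad\text{and recall that}\quad Q(f)=G\Big(\int\sqrt f\Big)^2 .
\]

\begin{Thm}\label{thm:plane}
Assume \eqref{eq:H}. There are $c_1,c_2>0$ and $k_0$, depending on $f$, such that
\[
\frac{c_1}{\sqrt k}\le k\,e_k(f)^2-Q(f)\le\frac{c_2}{\sqrt k}\qquad\text{for every }k\ge k_0 .
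\]
In particular $C(2)>Q(2)$, and the supremum defining $C(2)$ is attained.
\end{Thm}

The proof also describes the cells. Let $\Hex$ be an open regular hexagon of area $1$ centred at $0$. Then $\int_\Hex yy^{T}dy=\frac G2I_2$. Let $P$ be a closed convex polygon, possibly unbounded, with $0$ in its interior. We define its \emph{defect} $\delta(P)$ as the least $\delta\le1$ such that $P$ is a bounded hexagon whose vertices, in cyclic order, lie within distance $\delta$ of those of a rotated copy of $\Hex$. If there is no such $\delta$, we put $\delta(P):=1$. For a set $\alpha$ of $k$ points and $a\in\alpha$, let
\[
h:=k\rho,\qquad P_a:=\sqrt{h(a)}\,(V_a-a),\qquad\delta_a:=\delta(P_a).
\]
So $\delta_a$ measures how far $V_a$ is from a regular hexagon with centre $a$ and the ideal area $1/h(a)$.

\begin{Thm}\label{thm:geom}
Assume \eqref{eq:H}, and let $\alpha_k$ be optimal $k$-quantizers for $f$. Let $D$ be an open disc on which $\log f$ is not harmonic (any disc, if $f$ is a normal density). Then there are $c,C>0$ such that, for all large $k$,
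\[
c\sqrt k\le\sum_{a\in\alpha_k\cap D}\delta_a^2\le\sum_{a\in\alpha_k}\delta_a^2\le C\sqrt k .
\]
In particular, at most $C\sqrt k$ cells fail to be hexagons.
\end{Thm}

Both theorems are proved in Section \ref{sec:end}. We work with the excess of a $k$-point set $\alpha$, defined as
\begin{equation}\label{eq:E}
\En(\alpha):=k\Big(\frac{k}{Q(f)}\int\dist(x,\alpha)^2f\,dx-1\Big)
=\sum_{a\in\alpha}\Big(1+\int_{V_a}\big(G^{-1}h^2|x-a|^2-2h\big)\,dx\Big).
\end{equation}
The second expression follows from $G^{-1}h^2=k^2f/Q(f)$ and $\int h=k$. Theorem \ref{thm:plane} says that the minimal excess has exact order $\sqrt k$.

\subsection{The excess controls the defects}

We need a version of Fejes T\'oth's inequality with a quadratic remainder, and include a proof. Put
\[
F(A):=1+\int_A\big(G^{-1}|y|^2-2\big)\,dy,\qquad\kappa:=\frac16-\frac{8\pi G}{25}=0.0054\ldots
\]

\begin{Lem}\label{lem:cell}
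There is an absolute constant $c>0$ such that every closed convex polygon $P$ with $n$ sides, possibly unbounded and with $0$ in its interior, satisfies
\[
F(P\cap B(0,2))\ge\kappa(6-n)+c\,\delta(P)^2 .
\]
\end{Lem}

\begin{proof}
Suppose first that $P\subset B(0,2)$. Cut $P$ into $n$ triangles with apex $0$. Let the $j$th triangle have area $A_j$ and apex angle $\omega_j\in(0,\pi)$, and let $\beta_j\in(-\frac\pi2,\frac\pi2)$ be the angle between the bisector and the altitude issued from $0$. Integration in polar coordinates shows that the integral of $|y|^2$ over this triangle is $M_jA_j^2$, where
\[
M_j=\cot\omega_j+\frac{2\sin\omega_j}{3(\cos\omega_j+\cos2\beta_j)}\ \ge\ \frac1{\Psi(\omega_j)},\qquad
\Psi(\omega):=\frac{3\sin\omega}{2+\cos\omega}.
\]
Equality corresponds to $\beta_j=0$. We have $\Psi(\pi/3)=1/(6G)$, $\Psi'(\pi/3)=24/25$ and
\[
\Psi''(\omega)=-\frac{6\sin\omega\,(1-\cos\omega)}{(2+\cos\omega)^3}<0\qquad\text{on }(0,\pi).
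\]
The tangent $\Psi_0$ to $\Psi$ at $\pi/3$ therefore satisfies $\Psi_0(\omega)-\Psi(\omega)\ge c(\omega-\pi/3)^2$ on $[0,\pi]$. Since $\sum\omega_j=2\pi$, we have $1-G\sum\Psi_0(\omega_j)=\kappa(6-n)$. Completing squares, we get $F(P)=\kappa(6-n)+\mathcal R$ with
\[
\mathcal R=G\sum_j(\Psi_0-\Psi)(\omega_j)+G\sum_j\Big(\Psi(\omega_j)-\frac1{M_j}\Big)+\sum_j\frac{M_j}{G}\Big(A_j-\frac G{M_j}\Big)^2 .
\]
All terms are nonnegative. Let $\mathcal R$ be smaller than a suitable absolute constant. The first sum gives $\omega_j=\pi/3+O(\sqrt{\mathcal R})$ for every $j$, and hence $n=6$. The second then gives $\beta_j=O(\sqrt{\mathcal R})$, and the third gives $A_j=1/6+O(\sqrt{\mathcal R})$. Thus $\delta(P)^2\le C\mathcal R$. For larger $\mathcal R$ this inequality follows from $\delta(P)\le1$.

Now suppose that $P\not\subset B(0,2)$. Let $r(\phi)$ be the radial function of $P\cap B(0,2)$. We may assume $r(0)=2$. In polar coordinates,
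\[
F(P\cap B(0,2))=1-2\pi G+G\int_{-\pi}^{\pi}\Big(\frac{r(\phi)^2}{2G}-1\Big)^2d\phi .
\]
If $r\le2/5$ on $\{\pi/4\le|\phi|\le\pi/2\}$, the integral is at least $\pi/8$. Otherwise, after a reflection if necessary, $r(\phi_0)>2/5$ for some $\phi_0\in[\pi/4,\pi/2]$. By convexity,
\[
\frac1{r(\phi)}\le\frac{\frac12\sin(\phi_0-\phi)+\frac52\sin\phi}{\sin\phi_0}\le\frac12+4\phi\le1\qquad\text{for }0\le\phi\le\frac18,
\]
so the integral is at least $1/2$. In both cases $F(P\cap B(0,2))\ge1-2\pi G+\pi G/8>0.05>6\kappa+0.01$.
\end{proof}

Fix a small absolute constant $\delta_0>0$ such that $\delta(P)\le\delta_0$ implies that $B(0,\frac12)\subset P\subset B(0,1)$ and that all angles of $P$ are obtuse. Call $a\in\alpha$ an \emph{inner} point if $h(a)\ge k^{1/4}$. Put $V_a':=V_a\cap B(a,2h(a)^{-1/2})$ for inner points and $V'_a:=\emptyset$ for the others, and let
\[
\mathcal U:=\R^2\setminus\bigcup_{a\in\alpha}V_a'.
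\]

\begin{Pro}\label{pro:control}
Assume \eqref{eq:H}. There is $c>0$ such that, for all large $k$ and every set $\alpha$ of $k$ points,
\[
\En(\alpha)\ge c\sum_{a\in\alpha}\delta_a^2+4\int_{\mathcal U}h-k^{1/3}.
\]
\end{Pro}

\begin{proof}
Let $R:=(\log k)^{2K}$. By \eqref{eq:H}, for large $k$ the set $\{h\ge k^{1/4}\}$ lies in $B(0,R)$, and
\[
\int_{\{h<2k^{1/4}\}}h=O(k^{1/4}R^2).
\]
For any $a\in\R^2$ with $h(a)\ge k^{1/4}$ put $s_a:=R^{K+1}h(a)^{-1/2}$. This quantity tends to $0$ uniformly in $a$. By \eqref{eq:H} and Taylor's formula, there is a vector $v_a=O(s_a)$ with
\begin{equation}\label{eq:taylor}
\frac{h(a+h(a)^{-1/2}y)}{h(a)}=1+\langle v_a,y\rangle+O(s_a^2),\qquad|y|\le2 .
\end{equation}

We first treat the part of the integrals in \eqref{eq:E} that is taken over $\mathcal U$. If $h(x)\ge2k^{1/4}$ and $h(x)\dist(x,\alpha)^2\le1$, then \eqref{eq:taylor}, applied at $x$, shows that a nearest point $a\in\alpha$ is inner and that $x\in V_a'$. On $\mathcal U\cap\{h\ge2k^{1/4}\}$ the integrand is therefore at least $(G^{-1}-2)h\ge4h$. It is at least $-2h$ everywhere. So $\mathcal U$ contributes at least $4\int_{\mathcal U}h-O(k^{1/4}R^2)$.

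It remains to estimate the sum of the quantities
\[
\En_a:=1+\int_{V_a'}\big(G^{-1}h^2|x-a|^2-2h\big)\,dx .
\]
Let $n_a$ be the number of sides of $V_a$. If $a$ is not inner, then $\En_a=1\ge\kappa(6-n_a)+\frac12\delta_a^2$. If $a$ is inner, \eqref{eq:taylor} gives
\[
\En_a=F(P_a\cap B(0,2))+\int_{P_a\cap B(0,2)}\big(2G^{-1}|y|^2-2\big)\langle v_a,y\rangle\,dy+O(s_a^2).
\]
The last integrand is odd, and its domain differs from a rotated copy of $\Hex$ by a set of area $O(\delta_a)$. Hence the integral is $O(s_a\delta_a)$, and Lemma \ref{lem:cell} yields
\[
\En_a\ge\kappa(6-n_a)+c\,\delta_a^2-Cs_a^2 .
\]
If $\delta_a>\delta_0$, the last term is absorbed by halving $c$. For the remaining inner points, the discs $B(a,\frac12h(a)^{-1/2})$ are disjoint and contained in $B(0,R+1)$. The sum of $s_a^2$ over these points is thus $O(R^{2K+4})$. Finally, the adjacency graph of the cells is simple and planar, so that $\sum_a(6-n_a)\ge0$. Summation over $a$ gives the assertion.
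\end{proof}

\subsection{A holomorphic obstruction}

The lower bound in Theorem \ref{thm:plane} comes from the next proposition. It rests on the observation that the rational function
\begin{equation}\label{eq:double}
z\mapsto1+z^{-5}-(1+z)^{-5}\quad\text{vanishes with its derivative at }z=e^{2\pi i/3}.
\end{equation}
Indeed, $z^6=(1+z)^6=1$ at this point. In geometric terms, the inverse fifth powers of the oriented sides of a nearly equilateral triangle add up to zero, up to an error of second order.

\begin{Pro}\label{pro:holo}
Assume \eqref{eq:H}, and let $D$ be an open disc on which $\log f$ is not harmonic. Let $k\to\infty$ along any sequence, and let $\alpha_k$ be sets of $k$ points with $\limsup\En(\alpha_k)/k\le0$. Then
\[
\liminf\ k^{-1/2}\sum_{a\in\alpha_k\cap D}\delta_a^2>0 .
\]
\end{Pro}

\begin{proof}
Put $\eps:=k^{-1/2}$ and suppose that, along a subsequence,
\begin{equation}\label{eq:contra}
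\eps\sum_{a\in\alpha_k\cap D}\delta_a^2\to0 .
\end{equation}
Choose concentric discs $D''\Subset D'\Subset D$ such that $\log f$ is not harmonic on $D''$. Constants may depend on $f$ and on these discs. Note that $\rho$ is bounded above and below on $D$. We write $\partial$ and $\bar\partial$ for the Wirtinger derivatives.

\medskip\noindent{\em Step 1: an approximate Cauchy--Riemann equation.}
Call $a\in\alpha_k$ \emph{regular} if $a\in D$ and $\delta_a\le\delta_0$. The cell of a regular point contains $B(a,c\eps)$ and is contained in $B(a,C\eps)$. Let $v_{a,j}$, $j\in\Z/6\Z$, be its vertices in counterclockwise order. Let $a+\eps u_{a,j}$ be the neighbour of $a$ across the side $[v_{a,j},v_{a,j+1}]$, that is, the mirror image of $a$ in this side. By the definition of $\delta_a$, there is $u_a\in\C$ with $|u_a|^2=2/(\sqrt3\rho(a))$ such that
\begin{equation}\label{eq:u}
u_{a,j}=u_ae^{ij\pi/3}+O(\delta_a),\qquad
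v_{a,j+1}-v_{a,j}=\frac{i\eps}{\sqrt3}\,u_ae^{ij\pi/3}+O(\eps\delta_a).
\end{equation}
Define complex measures $\mu_a$ and $\nu_a$ on the boundary of $V_a$ by
\[
\int\phi\,d\mu_a:=\eps\sum_ju_{a,j}^{-5}\int_{v_{a,j}}^{v_{a,j+1}}\phi\,dz,\qquad
\int\phi\,d\nu_a:=\eps\sum_ju_{a,j}^{-5}\int_{v_{a,j}}^{v_{a,j+1}}\phi\,d\bar z .
\]
Their total variations are $O(|V_a|)$. From \eqref{eq:u} and $|V_a|=\frac{\sqrt3}2\eps^2|u_a|^2(1+O(\delta_a))$ we obtain their total masses:
\begin{equation}\label{eq:mass}
\mu_a(\C)=|V_a|\,O(\delta_a),\qquad\nu_a(\C)=|V_a|\big(-4i\,u_a^{-6}+O(\delta_a)\big).
\end{equation}
Let $\mu$ and $\nu$ be the sums of these measures over all regular points. For every test function $\phi$,
\begin{equation}\label{eq:CR}
\int\partial\phi\,d\mu+\int\bar\partial\phi\,d\nu
=\eps\sum_{a\text{ regular}}\sum_ju_{a,j}^{-5}\big(\phi(v_{a,j+1})-\phi(v_{a,j})\big)=:\int\phi\,d\tau ,
\end{equation}
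where $\tau$ is carried by the vertices of the regular cells.

We claim that $|\tau|(D')\to0$. Let $v\in D'$ be such a vertex. All points of $\alpha_k$ whose cells contain $v$ are at the same distance $O(\eps)$ from $v$, so they lie in $D$. Each of these cells has $v$ as a vertex.

Suppose that all these points are regular. Their cells have obtuse angles, so there are exactly three of them, say $a,a',a''$ in counterclockwise order. Then
\[
\tau(\{v\})=2\eps^6\big((a'-a)^{-5}+(a''-a')^{-5}+(a-a'')^{-5}\big).
\]
By \eqref{eq:u}, $(a''-a')/(a'-a)=e^{2\pi i/3}+O(\delta_a)$. Hence \eqref{eq:double} gives $|\tau(\{v\})|\le C\eps\delta_a^2$.

Otherwise we use the bound $|\tau(\{v\})|\le C\eps$ and assign $v$ to an irregular point of $D$ at distance $O(\eps)$. Regular points are $c\eps$-separated, so only a bounded number of vertices is assigned to each irregular point. Such a point has defect larger than $\delta_0$. Altogether
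\[
|\tau|(D')\le C\eps\sum_{a\in\alpha_k\cap D}\delta_a^2\to0 .
\]

\medskip\noindent{\em Step 2: smoothing.}
Let $r:=\eps^{9/10}$, and let $\eta_r$ be a standard mollifier supported in $B(0,r)$. Denote by $\mu_r,\nu_r,\tau_r$ the convolutions of $\mu,\nu,\tau$ with $\eta_r$. The functions $\mu_r$ and $\nu_r$ are bounded uniformly in $k$. We show that
\begin{equation}\label{eq:limits}
\mu_r\to0\qquad\text{and}\qquad|\nu_r|\to\tfrac{3\sqrt3}{2}\rho^3\qquad\text{in }L^2(D').
\end{equation}

Call $x\in D'$ \emph{quiet} if $x\notin\mathcal U$ and $\delta_a\le\eps^{1/4}$ for every $a\in\alpha_k\cap B(x,3r)$. Proposition \ref{pro:control} gives $|\mathcal U\cap D|\to0$. By \eqref{eq:contra}, at most $\eps^{-3/2}$ points of $\alpha_k\cap D$ have $\delta_a>\eps^{1/4}$, and $r^2\eps^{-3/2}\to0$. So the area of the non-quiet part of $D'$ tends to $0$.

Let $x$ be quiet. Then $x\in V_a'$ for an inner point $a$. Since $|x-a|\le2k^{-1/8}$, this point lies in $D$, and therefore $|x-a|\le C\eps$. It follows that every cell meeting $B(x,r)$ belongs to a point of $B(x,3r)$. All these cells are thus regular with defect at most $\eps^{1/4}$, and there are $O(r^2/\eps^2)=O(\eps^{-1/5})$ of them.

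If two of them, $V_a$ and $V_{a'}$, share a side, then $u_{a,j}=-u_{a',j'}$ for some $j,j'$, and so $u_a^{-6}-u_{a'}^{-6}=O(\eps^{1/4})$. The cells meeting $B(x,r)$ are connected through common sides. Hence $u_a^{-6}$ varies by $O(\eps^{1/20})$ among them. Replacing each $\mu_a$ and $\nu_a$ by the measure of the same total mass spread uniformly over $V_a$ changes $\mu_r(x)$ and $\nu_r(x)$ by $O(\eps/r)$. By \eqref{eq:mass} we conclude that, uniformly over quiet points,
\[
\mu_r(x)=o(1),\qquad|\nu_r(x)|=4\Big(\frac{\sqrt3}{2}\rho(x)\Big)^3+o(1).
\]
This proves \eqref{eq:limits}.

\medskip\noindent{\em Step 3: passage to the limit.}
By \eqref{eq:CR}, $\bar\partial\nu_r+\partial\mu_r+\tau_r=0$. For $g\in C_c^\infty(D)$ let $\mathcal Cg:=\frac1{\pi z}*g$ be the Cauchy transform. It satisfies (see \cite[Chapter 4]{AIM})
\[
\bar\partial\,\mathcal Cg=g,\qquad\|\partial\,\mathcal Cg\|_{L^2(\C)}=\|g\|_{L^2},\qquad\|\mathcal Cg\|_{L^1(D)}\le C\|g\|_{L^1}.
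\]
Take $\chi\in C_c^\infty(D')$ equal to $1$ on $D''$. Then
\[
H_k:=\nu_r+\partial\,\mathcal C(\chi\mu_r)+\mathcal C(\chi\tau_r)
\]
is holomorphic on $D''$. By Steps 1 and 2, $|H_k|\to\frac{3\sqrt3}2\rho^3$ in $L^1(D'')$. In particular the $H_k$ are locally bounded, and a subsequence converges locally uniformly to a holomorphic function of modulus $\frac{3\sqrt3}2\rho^3>0$. So $\log\rho$, and with it $\log f$, is harmonic on $D''$. This is a contradiction.
\end{proof}

\subsection{A hierarchical quantizer design}

We now construct quantizers on a square. On each dyadic subsquare of side $r$ we use a conformal image of the hexagonal lattice. It can be oriented so that it differs from the lattice of the parent square by a strain of order $r^2$. The two lattices are joined through a thin layer containing dislocations, and the costs of these layers form a convergent series over the generations.

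\begin{Pro}\label{pro:tile}
There is an absolute constant $C$ with the following property. Let $\Omega=[0,1]^2$ and $h=e^{2g}$, where $g\in C^2(\Omega)$ satisfies $|\nabla g|\le1$ and $|\nabla^2g|\le1$. Put $N:=\int_\Omega h$. Then there is a nonempty finite set $\alpha\subset\Omega$ with
\[
\card\alpha\le N+C(1+\sqrt N),\qquad G^{-1}\int_\Omega h^2\dist(x,\alpha)^2dx\le N+C(1+\sqrt N).
\]
\end{Pro}

\begin{proof}
All constants in this proof are absolute. Put $\eps:=N^{-1/2}$, so that $1/5\le\eps\sqrt h\le5$ on $\Omega$. For bounded $N$ a single point suffices. We may therefore assume that $\eps$ is small.

\medskip\noindent{\em Step 1: conformal charts.}
Choose $J$ with $\frac12\eps^{1/4}<2^{-J}\le\eps^{1/4}$. We consider the dyadic squares $S\subset\Omega$ of side $r_S=2^{-j}$, $0\le j\le J$. Let $z_S$ be the centre of $S$ and, if $S\neq\Omega$, let $S^*$ be its parent. Set
\[
\ell_S(z):=g(z_S)+2\,\partial g(z_S)(z-z_S)+i\vartheta_S .
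\]
Here $\vartheta_\Omega:=0$, and the other real numbers $\vartheta_S$ are determined recursively by $\operatorname{Im}\ell_S(z_S)=\operatorname{Im}\ell_{S^*}(z_S)$. On $S$ we have
\[
\operatorname{Re}\ell_S-g=O(r_S^2),\qquad\ell_S-\ell_{S^*}=O(r_S^2),\qquad\ell_S'-\ell_{S^*}'=O(r_S).
\]
Let $\Phi_S$ be a holomorphic primitive of $e^{\ell_S}$. Then
\begin{equation}\label{eq:Phi}
|\Phi_S'|=\sqrt h\,(1+O(r_S^2)),\qquad|\Phi_S''|\le C/\eps\qquad\text{on }S .
\end{equation}

Let $\Lambda=\Z\gamma_1+\Z\gamma_2$ be the hexagonal lattice whose open Voronoi cell at $0$ is $\Hex$. For $S\ne\Omega$ write
\[
\Phi_S-\Phi_{S^*}=v_{S,1}\gamma_1+v_{S,2}\gamma_2
\]
with real functions $v_{S,p}$, and put $w_S:=\eps/r_S^2$. Note that $\eps\le w_S\le8\eps^{1/4}r_S$. The first and second derivatives of $v_{S,p}$ on $S$ are $O(r_S^2/\eps)$ and $O(r_S/\eps)$ respectively. Hence
\begin{equation}\label{eq:v}
|\nabla^mv_{S,p}|\le Cw_S^{-m}\quad\text{on }S,\qquad m=1,2 .
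\end{equation}

\medskip\noindent{\em Step 2: joining the charts modulo $\Lambda$.}
Fix a smooth nonincreasing function $\chi_0$ which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $\chi_0(\frac32)=\frac12$ and $\chi_0'(\frac32)<0$. For $S\ne\Omega$ let $S^\circ$ be the square of points of $S$ at distance at least $3w_S$ from its boundary. Put
\[
\chi_S(x):=\chi_0\big(\dist(x,S^\circ)/w_S\big),\qquad
\zeta_{S,p}:=1-\chi_S+\chi_S\,e^{2\pi i(v_{S,p}+t_{S,p})},
\]
with numbers $t_{S,p}\in[0,1]$ to be chosen. The function $\zeta_{S,p}$ is of class $C^{1,1}$ and equals $1$ outside $S$. It satisfies $|\zeta_{S,p}|\le1$ and, almost everywhere, $|\nabla^m\zeta_{S,p}|\le Cw_S^{-m}$ for $m=1,2$. Away from the zeros of these functions we define a map from the interior of $\Omega$ to the torus $\C/\Lambda$ by
\[
U:=\Phi_\Omega+\sum_{S\ne\Omega}\ \sum_{p=1,2}\frac{\arg\zeta_{S,p}}{2\pi}\,\gamma_p\pmod\Lambda .
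\]

Let $x$ be interior to a square $S_x$ of the last generation. The differences $\Phi_S-\Phi_{S^*}$ with $x\in S$ telescope to $\Phi_{S_x}-\Phi_\Omega$. Near $S^\circ$, the function $\frac1{2\pi}\arg\zeta_{S,p}-v_{S,p}$ is constant modulo $1$. So, by \eqref{eq:v}, for almost every $x$,
\begin{equation}\label{eq:DU}
|\nabla^mU(x)-\nabla^m\Phi_{S_x}(x)|\le C\sum_{S:\,x\in S\setminus S^\circ}\ \sum_p\big(w_S|\zeta_{S,p}(x)|\big)^{-m},\qquad m=1,2 .
\end{equation}

Let $\Gamma_S$ be the set of points within distance $3w_S+50\eps$ of the boundary of $S$. Let $\Gamma_\Omega$ be the set of points within distance $50\eps$ of the boundary of $\Omega$. We measure the local strain by
\[
\sigma:=\sqrt\eps+\mathbf 1_{\Gamma_\Omega}+\sum_{S\neq\Omega}\sum_p\sigma_{S,p},\qquad
\sigma_{S,p}:=\frac{\eps\,\mathbf 1_{\Gamma_S}}{\eps+w_S|\zeta_{S,p}|}=\frac{r_S^2\,\mathbf 1_{\Gamma_S}}{r_S^2+|\zeta_{S,p}|}.
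\]
We claim that the $t_{S,p}$ can be chosen so that
\begin{equation}\label{eq:sigma}
\int_\Omega\sigma^2\le C\eps .
\end{equation}
This is done by averaging, as in the projection method of \cite{HKL}. For $\chi\in[0,1]$,
\[
|1-\chi+\chi e^{2\pi is}|\ge\max\big(|1-2\chi|,|\cos\pi s|\big).
\]
The mean of $\sigma_{S,p}(x)^2$ over $t_{S,p}\in[0,1]$ is therefore at most
\[
\frac{Cr_S^4\,\mathbf 1_{\Gamma_S}(x)}{r_S^2+|1-2\chi_S(x)|}.
\]
We have $|\Gamma_S|\le Cr_Sw_S$ and $|1-2\chi_0(s)|\ge c\min(1,|s-\frac32|)$. The level curves of $\dist(\cdot,S^\circ)$ at levels in $(0,2w_S]$ have length at most $4r_S$. By the coarea formula, some choice of $t_{S,p}$ gives, for $r_S=2^{-j}$,
\[
\int\sigma_{S,p}^2\le Cr_S^4\cdot r_Sw_S\log(1/r_S)\le C\eps\,j\,2^{-3j}.
\]
Generation $j$ consists of $4^j$ squares, whose sets $\Gamma_S$ have bounded overlap. Its contribution to $\sigma$ thus has $L^2$-norm at most $C(\eps j2^{-j})^{1/2}$. Summing these norms over $j$ proves \eqref{eq:sigma}.

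\medskip\noindent{\em Step 3: the cells.}
Call $x\in\Omega$ \emph{tame} if $\sigma(x)\le\sigma_0$, where $\sigma_0<1$ is a sufficiently small constant. Let $x$ be tame. Then $B_x:=B(x,50\eps)$ lies in $\Omega$. If $B_x$ meets $S\setminus S^\circ$, then $x\in\Gamma_S$, and so $\eps+w_S|\zeta_{S,p}(x)|\ge\eps/\sigma_0$. Since $w_S\zeta_{S,p}$ is $C$-Lipschitz, it follows that
\[
w_S|\zeta_{S,p}|\ge\tfrac12\big(\eps+w_S|\zeta_{S,p}(x)|\big)\quad\text{on }B_x .
\]
For all other $S$ we have $|\zeta_{S,p}|=1$ on $B_x$. Thus $U$ is defined on $B_x$ and lifts to a map $\tilde U:B_x\to\C$. By \eqref{eq:Phi}, \eqref{eq:DU} and $4^{-J}\le\sqrt\eps\le\sigma(x)$,
\begin{equation}\label{eq:lift}
\dist\big(h^{-1/2}\nabla\tilde U,SO(2)\big)\le C\sigma(x),\qquad
\operatorname{Lip}(\nabla\tilde U)\le C\sigma(x)^2/\eps^2\qquad\text{on }B_x .
\end{equation}
In particular, $h(x)^{-1/2}\nabla\tilde U$ stays within $\frac12$ of a fixed rotation. So $\tilde U$ is a diffeomorphism onto an open set containing $B(\tilde U(x),5)$.

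By a \emph{cell} we now mean a connected component of the open set $U^{-1}(\Hex+\Lambda)$ which contains a tame point. Almost every tame point belongs to a cell. Let $Z$ be a cell and let $x\in Z$ be tame. Choose the lift with $\tilde U(x)\in\Hex$. Since $\Hex$ has diameter less than $2$, we have $Z=\tilde U^{-1}(\Hex)$. Put
\[
a_Z:=\tilde U^{-1}(0),\qquad m_Z:=\int_Zh,\qquad d_Z:=G^{-1}\int_Zh(y)^2|y-a_Z|^2dy .
\]
By \eqref{eq:lift}, there are a rotation $T$ and a constant matrix $E=O(\sigma(x))$ with
\[
\nabla\tilde U^{-1}=h(a_Z)^{-1/2}\,T\big(I_2+E+O(\sigma(x)^2)\big)\quad\text{on }\Hex .
\]
Moreover $h=h(a_Z)(1+O(\eps))$ on $Z$, and $\eps\le\sigma(x)^2$. Changing variables and using $\int_\Hex yy^Tdy=\frac G2I_2$, we find
\[
m_Z=1+\operatorname{tr}E+O(\sigma(x)^2),\qquad d_Z=1+2\operatorname{tr}E+O(\sigma(x)^2).
\]
Hence $(m_Z-1)^2+|d_Z-m_Z^2|\le C\inf_Z\sigma^2$. The cells are disjoint, with diameters at most $C\eps$ and areas at least $c\eps^2$. By \eqref{eq:sigma}, the family $\mathcal P$ of all cells therefore satisfies
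\begin{equation}\label{eq:pack}
\Big|\Omega\setminus\bigcup_{Z\in\mathcal P}Z\Big|\le C\eps,\qquad
\sum_{Z\in\mathcal P}\Big((m_Z-1)^2+|d_Z-m_Z^2|\Big)\le\frac C\eps .
\end{equation}

\medskip\noindent{\em Step 4: adjusting the number of cells.}
From \eqref{eq:pack} and the Cauchy--Schwarz inequality we only get $|\card\mathcal P-N|\le C_1\eps^{-3/2}$. To improve this, apply Steps 1--3 to the two functions $(1\pm4C_1\sqrt\eps)h$. We obtain families $\mathcal P^\pm$ with
\[
\card\mathcal P^-\le N\le\card\mathcal P^+ .
\]
Both satisfy \eqref{eq:pack}, with a larger constant, when $m_Z$ and $d_Z$ are computed with the original $h$. Indeed, each $m_Z$ changes by $O(\sqrt\eps)$, each $d_Z-m_Z^2$ changes by a bounded factor, and there are $O(\eps^{-2})$ cells.

For $s\in[0,1]$ let $\mathcal P^s$ consist of the cells of $\mathcal P^+$ contained in $\{\operatorname{Re}z<s\}$ and the cells of $\mathcal P^-$ contained in $\{\operatorname{Re}z>s\}$. These families satisfy \eqref{eq:pack} uniformly in $s$. They lead from $\mathcal P^-$ to $\mathcal P^+$, and their cardinality changes by $O(1/\eps)$ when $s$ changes by at most $\eps$. We can thus fix $s$ with $|\card\mathcal P^s-N|\le C/\eps$. Since $d_Z=2m_Z-1+(m_Z-1)^2+(d_Z-m_Z^2)$,
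\[
\sum_{Z\in\mathcal P^s}d_Z\le2N-\card\mathcal P^s+\frac C\eps\le N+\frac C\eps .
\]

Finally, divide $\Omega$ into squares of side $1/\lceil1/\eps\rceil$. By \eqref{eq:pack}, only $O(1/\eps)$ of them meet no cell of $\mathcal P^s$. Let $\alpha$ consist of their centres and of the points $a_Z$, $Z\in\mathcal P^s$. Then $\card\alpha\le N+C/\eps$, and $\dist(\cdot,\alpha)\le C\eps$ on $\Omega$. The uncovered set contributes $O(\eps\cdot\eps^{-4}\cdot\eps^2)=O(1/\eps)$ to the integral of $h^2\dist(\cdot,\alpha)^2$. This completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:plane} and \ref{thm:geom}}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
{\em Lower bound.} The function $\log f$ tends to $-\infty$ at infinity. By the maximum principle it is not harmonic on some disc $D$. Let $\alpha_k$ be optimal $k$-quantizers, and suppose that $\liminf\En(\alpha_k)/\sqrt k\le0$. Along a subsequence realizing the lower limit, Proposition \ref{pro:control} gives $\sum_a\delta_a^2=o(\sqrt k)$. This contradicts Proposition \ref{pro:holo}. So $\En(\alpha_k)\ge c\sqrt k$ for large $k$, which is the lower bound by \eqref{eq:E}.

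\medskip\noindent{\em Upper bound.} Let $t$ be a large real number, and put $h:=t\rho$ and $R:=\lceil(\log t)^{2K}\rceil$. The integrals of $h$ and of $h^2\dist(\cdot,\alpha)^2$ over a square $z_0+L\Omega$ are unchanged if the square and $\alpha$ are scaled to $\Omega$ and $h$ is replaced by $L^2h(z_0+L\,\cdot)$. By \eqref{eq:H}, each square $z+\Omega$, $z\in\Z^2$, can be divided into $n_z^2$ equal squares to which Proposition \ref{pro:tile} applies after this scaling. Here $n_z\le C(1+|z|)^{K+1}$ does not depend on $t$.

Apply the proposition to all these small squares inside $[-R,R]^2$, and let $\alpha$ be the union of the resulting sets. By the Cauchy--Schwarz inequality and \eqref{eq:H}, the error terms add up to at most
\[
CR^{2K+4}+C\sqrt t\sum_{z\in\Z^2}n_z\Big(\int_{z+\Omega}\rho\Big)^{1/2}\le C\sqrt t .
\]
Since $\dist(x,\alpha)\le|x|+2$, the integral of $h^2\dist(\cdot,\alpha)^2$ outside $[-R,R]^2$ tends to $0$. Hence, for some constant $C_2$,
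\[
\card\alpha\le t+C_2\sqrt t,\qquad\frac{t^2}{Q(f)}\int\dist(x,\alpha)^2f\,dx\le t+C_2\sqrt t .
\]
The choice $t=k-C_2\sqrt k$ gives $\card\alpha\le k$ and $k\,e_k(f)^2\le Q(f)+O(k^{-1/2})$.

For the last assertion, note that a convergent sequence with a term above its limit attains its supremum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
By Theorem \ref{thm:plane}, $\En(\alpha_k)=O(\sqrt k)$. The upper bound now follows from Proposition \ref{pro:control} and the lower bound from Proposition \ref{pro:holo}. A cell which is not a hexagon has $\delta_a=1$.
\end{proof}

\section{Application to product quantizers of Gaussian processes}\label{sec:appl}

Let $X$ be a centred Gaussian vector in a separable Hilbert space. Assume that the eigenvalues $\lambda_j$ of its covariance operator are asymptotically equivalent to a decreasing, regularly varying function of $j$ of index $-b<-1$. Let $e_n(X)$ be its minimal quadratic quantization error with $n$ points.

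\medskip\noindent{\em Scalar blocks.} The scalar product quantizations $\widehat X^n$ of \cite{LP,LPW} satisfy (see \cite[Theorem 2.2 and Remark 2.2]{LP})
\[
\limsup_{n\to\infty}\frac{\mathbb E\|X-\widehat X^n\|^2}{e_n(X)^2}\le\frac{1+4C(1)(b-1)}{b}.
\]
By Theorem \ref{thm:line}, the right-hand side equals $(1+2\sqrt3\,\pi(b-1))/b$. In particular, the hypothesis $C(1)=Q(1)$ can be dropped from the two numerical bounds of \cite{LPW}. These are $\pi\sqrt3+\frac12\approx5.941$ for the ratio of squared errors of Brownian motion, and $\frac12(18\sqrt3\,\pi+3)^{1/2}\approx5.024$ for the ratio of errors of their scheme for integrated Brownian motion.

\medskip\noindent{\em Blocks of length two.} Here the analogous substitution is not allowed. By Theorem \ref{thm:plane}, for any fixed $\lambda_1,\lambda_2>0$ and all large $k$,
\[
e_k\big(\Normal(0,\lambda_1)\otimes\Normal(0,\lambda_2)\big)^2>\frac{20\pi}{9\sqrt3}\,\frac{\sqrt{\lambda_1\lambda_2}}{k},
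\]
and the difference has exact order $k^{-3/2}$. This applies to the weighted blocks of Design II in \cite{LPW} and, with $\lambda_1=\lambda_2=1$, to the standard normal blocks from which Design III is built.

\medskip
Our lower bound comes from a compactness argument. It gives neither the value of $C(2)$ nor the first $k$ at which $k\,e_k(\Normal(0,I_2))^2$ passes $Q(2)$. For $l\ge3$ we have no substitute for Lemma \ref{lem:cell}, and we do not know whether $C(l)=Q(l)$.

\end{document}
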